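# The Cost of the Top-$k$ Transformation for d-DNNF Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$k$ transformation of Bourhis et al. restricts a smooth d-DNNF circuit of size $s$ to the models whose value is among the $k$ best. Their construction has size $O(sk^2)$. We ask how large the result has to be, for values in $(\mathbb N,+,<)$, and find that the answer depends on the output language. When $k$ is bounded by a fixed polynomial in $s$, the worst-case size is $\Theta(sk^2)$, even if the output may be any DNNF circuit. Within Decision-DNNF, the language produced by the usual compilers, the transformation is not polynomial: its worst-case size is $k\cdot s^{\Theta(\log s)}$ for $2\le k\le 2^{s^{1/5}}$. For $k=2$, this holds even when models are ranked by their number of true variables. Finally, size $O(sk^{1.8})$ suffices if the output, still deterministic and decomposable, may contain negation nodes. The lower bounds are unconditional.

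## 1 Introduction

This paper is about *keeping the near-optimal solutions of a compiled constraint in compiled form*. A configuration system compiles its constraints once, and each user then assigns values to the literals. The few best values may be reached by exponentially many solutions. To count or sample these solutions, one wants a circuit that represents them.

For the best value alone, it suffices to delete arcs from a smooth circuit (Darwiche and Marquis 2004). Bourhis et al. (2022) introduced the *top-$k$ transformation*, which keeps the models reaching one of the $k$ best values. For a smooth d-DNNF circuit of size $s$, they obtain size $O(sk^2)$. The same quadratic factor appears when a circuit is restricted to models of bounded cardinality (Amarilli et al. 2017), and in Strassen's (1973) extraction of homogeneous components. Later work has treated ranked enumeration (Amarilli et al. 2024) and applications to polynomial optimization (Capelli, Del Pia, and Di Gregorio 2023). To our knowledge, the $O(sk^2)$ bound has been neither improved nor shown to be optimal.

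Bourhis et al. define the transformation for any circuit language and require the output to stay in that language. They also point out that existing compilers produce Decision-DNNF circuits. Their construction, however, creates disjunctions that are not decision nodes. This suggests the question studied here: *what does the top-$k$ transformation cost, and how does the cost depend on the nodes allowed in the output?*

We give three answers, for smooth inputs and additive values.

1. **With arbitrary disjunctions, the quadratic factor is necessary.** For each fixed $c$ and all $k\le s^c$, some inputs require DNNF outputs of size $\Omega(sk^2)$. Hence no bound $s^{O(1)}k^{2-\varepsilon}$ holds. The proof also shows that Strassen's bound is optimal for monotone arithmetic circuits, for large degrees that are polynomial in the circuit size.
2. **With decision nodes only, the cost is quasi-polynomial as soon as $k=2$.** Thus Decision-DNNF is not polynomially closed under the transformation, although its subset FBDD and its superset d-DNNF both are. Nor is it polynomially closed under conjunction with one cardinality constraint.
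3. **With negation nodes, the cost is subquadratic in $k$.** There is always a deterministic, decomposable output of size $O(sk^{1.8})$.

The lower bounds use several earlier ideas. Counting what one product node can contribute goes back to Schnorr (1976) and Jerrum and Snir (1982), and to Bova et al. (2016) for DNNF. De Colnet (2020) proved exponential DNNF lower bounds for pseudo-Boolean constraints by considering the models that meet the bound with equality. Our instances extend the labelled binary tree with which Hrubeš and Yehudayoff (2016) separated monotone circuits from monotone branching programs. We also use their link between cuts of this tree and binary digits. The new step is to attach costs to the labels so that a circuit must pay either for a three-way division of the cost or for a wide cut of the tree.

The quasi-polynomial gap between Decision-DNNF and FBDD is known (Beame et al. 2013; Razgon 2016). We show that admitting the second-best value can force a Decision-DNNF circuit to behave like an FBDD on the optimal models. Negation is known to give exponential savings for certain functions (arXiv:2612.32138). Our third result uses it to improve the general bound for the transformation.

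Section 2 fixes the notation. Sections 3, 4 and 5 prove the three results in turn. Section 6 gives two further consequences, and Section 7 closes with an open problem.

## 2 Preliminaries

**Circuits.** A DNNF circuit is a rooted directed acyclic graph with literals at its leaves and binary $\wedge$ and $\vee$ nodes. Each $\wedge$ node is *decomposable*: its children mention disjoint sets of variables. The size $|C|$ is the number of nodes. Constants and unreachable nodes are removed whenever they arise.

The circuit is a d-DNNF if every $\vee$ node is *deterministic*, that is, its children have no common model. It is a Decision-DNNF if every $\vee$ node has the form $(x\wedge\alpha)\vee(\neg x\wedge\beta)$, where $\alpha$ or $\beta$ may be absent. It is *smooth* if the children of each $\vee$ node mention the same variables. Smoothing a circuit over $X$ multiplies its size by $O(|X|)$. In a DNNF circuit, variables are *forgotten* (existentially quantified) by replacing their literals with true (Darwiche 2001). Logarithms are in base 2.

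**The top-$k$ transformation.** We use costs in place of values. Every literal has a cost in $\mathbb N$, and the cost of an assignment is the sum of the costs of its literals. If $M$ is the largest cost of a literal, setting $\nu(\ell)=M-\operatorname{cost}(\ell)$ turns least costs into largest values. The same formula converts values into costs. *Cardinality costs* are 1 for positive literals and 0 for negative ones.

**Definition 1.** An *input* is a smooth d-DNNF circuit $C$ with costs on its literals. The set $\mathrm{Top}_k(C)$ consists of the models of $C$ whose cost is one of the $k$ least distinct costs of models. If there are fewer than $k$ such costs, it contains all the models.

Output circuits are not required to be smooth.

**Example 1.** Take a circuit for $(a\vee a')\wedge(b\vee b')$ with cardinality costs. It has four models of cost 2, four of cost 3 and one of cost 4. The set $\mathrm{Top}_1$ is the product of a condition on $a,a'$ and a condition on $b,b'$. The set $\mathrm{Top}_2$ is not, because either pair may exceed its least cost but both may not.

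**Certificates and boxes.** A *certificate* of a node is obtained by starting there and following both children of each $\wedge$ node and one child of each $\vee$ node. By decomposability, its leaves form a consistent term. The node is equivalent to the disjunction of these terms.

Our hard instances have their variables partitioned into *groups*, and each model makes exactly one variable of each group true. A group thus encodes a multi-valued variable.

**Lemma 1.** *Let $D$ be a satisfiable DNNF circuit whose models make exactly one variable of each group true. Each node can be given a set of groups, its* scope, *so that:*

- *the root has all the groups, and a leaf has at most one;*
- *the children of an $\vee$ node have the same scope as that node;*
- *the scopes $S_0,S_1$ of the children of an $\wedge$ node $N$ partition its scope.*

*Moreover, let $S_2$ consist of the groups outside the scope of this $\wedge$ node $N$. The models having a certificate through $N$ form a product $P_0\times P_1\times P_2$, where $P_i$ is a set of valuations of $S_i$.*

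*Proof.* No two models differ in exactly one variable. Hence every certificate of the root mentions every variable, and has one positive literal per group.

Fix a certificate of the root through a node $N$. The portion below $N$ can be replaced by any certificate of $N$. All certificates of $N$ therefore have their positive literals in the same groups, and we take these groups as its scope. The three properties follow. At an $\wedge$ node, the certificates of the two children and the portion outside the node can be chosen independently, which gives the product. ∎

We call this product the *box* of $N$, and $S_0,S_1,S_2$ its *parts*.

## 3 Transforming into DNNF

We first allow the output to be any DNNF circuit. It may be nondeterministic, and it may split the variables in ways unrelated to the input.

**Theorem 1.** *For all sufficiently large $s$ and all $1\le k\le 2^{s^{1/5}}$, there is a Decision-DNNF input $C$ of size at most $s$ such that every DNNF circuit for $\mathrm{Top}_k(C)$ has size*
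$$\Omega\Big(\min\big\{\,s\,k^{2-96/\log s},\ \ k\,s^{(\log s)/100}\,\big\}\Big).$$
*For fixed $c$ and $k\le s^c$, this is $\Omega(sk^2)$, with a constant depending on $c$. For $k\le s$, the bound $\Omega(sk^2)$ also holds with cardinality costs and an input of size $O(s)$.*

**A family of hard instances.** Let $h\ge2$ be even, let $n=2^h$, and let $w$ and $k$ be integers with $2n\le k\le 2^w$. Put $r=\lfloor\log(k/n)\rfloor\ge1$.

Consider the complete binary tree of height $h$. We call its $n$ leaves *tips*, to distinguish them from the leaves of circuits. A model is specified by:

- a *tag* $p_u\in\mathbb Z_w$ for each tip $u$;
- an $r$-bit number $b_u$ for each tip $u$;
- a $\lceil\log k\rceil$-bit number $\sigma$, the *slack*.

The tag of an internal vertex is the sum of the tags of its children. These data are recorded in the following groups.

- Each internal vertex has one group, holding the pair of tags of its children.
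- Each tip $u$ has $r$ groups, numbered from 0. Group $i$ holds $p_u$ together with bit $i$ of $b_u$.
- Each bit of $\sigma$ has one group.

The *main group* of an internal vertex is its only group, and that of a tip is its group 0. A positive literal that sets a bit in position $i$ to 1 costs $2^i$. All other literals cost 0. A model therefore costs $\sigma+\sum_u b_u$.

These models have a smooth Decision-DNNF circuit $H=H(h,w,k)$ of size $O(nw^2)$. To build it, list the variables $z_1,\dots,z_m$ of each group of a vertex so that those giving the vertex the same tag are consecutive. Build the conjunctions of all prefixes and all suffixes of $\neg z_1,\dots,\neg z_m$ with $O(m)$ nodes. If $z_a,\dots,z_b$ correspond to tag $p$, use the circuit $\bigwedge_{j<a}\neg z_j\wedge R_a$, where
$$R_i=\Big(z_i\wedge\bigwedge_{j>i}\neg z_j\wedge\alpha_i\Big)\vee(\neg z_i\wedge R_{i+1}),\qquad R_{b+1}=\text{false}.$$
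For an internal vertex, $\alpha_i$ conjoins the circuits of its children for the tags specified by $z_i$. For a tip, $\alpha_i$ is absent, and we conjoin the circuits of its $r$ groups for tag $p$. The root group and the slack groups use the whole range $a=1$, $b=m$, and $H$ is the conjunction of their circuits. The size is $O(nw^2+nrw+\log k)=O(nw^2)$.

Because of the slack, each of $0,\dots,k-1$ is the cost of a model. So $\mathrm{Top}_k(H)$ consists of the models of cost at most $k-1$. Call a model *tight* if it costs exactly $k-1$. A *random tight model* is obtained by choosing all the $p_u$ and $b_u$ independently and uniformly, and setting $\sigma=k-1-\sum_u b_u$. This is possible because $n(2^r-1)\le k-1$.

**Constant tags.** Let $D$ be a satisfiable DNNF circuit that implies $H$. For a set $S$ of groups, let $\mu(S)$ be the number of tips whose main group lies in $S$. An $\wedge$ node is *balanced* if
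$$\mu(S_0)\le n/3,\qquad \mu(S_1)\le n/3,\qquad \mu(S_0\cup S_1)>n/3.$$
Every certificate of $D$ contains a balanced node. Indeed, take a lowest node whose scope has $\mu>n/3$. By Lemma 1 and $n\ge4$, it is neither a leaf nor an $\vee$ node.

Fix a balanced node, and let $F$ be the set of tree vertices whose tag is constant on its box. Since the box is a product, a tag that can be read in two different parts is constant. This has two consequences.

- **(A)** If the main groups of a vertex $v$ and of its parent lie in different parts, then $v\in F$.
- **(B)** If the groups of a tip $u$ do not all lie in one part, then $u\in F$.

**Lemma 2.**

1. *If $F\ne\emptyset$, the tags of a random tight model agree with those of the box on $F$ with probability at most $w^{-\lceil(|F|+1)/2\rceil}$.*
2. *Suppose that, for some $i\in\{0,1\}$, every tip whose main group lies in $S_i$ belongs to $F$. Then $|F|\ge h/4$.*

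*Proof.* (1) Order $F$ by ancestry, obtaining a forest. Call $v\in F$ *free* if some tip of its subtree lies in the subtree of no proper descendant of $v$ in $F$. The leaves of the forest are free, and a member that is not free has at least two children in the forest. So more than half of the members are free.

List the free members from the bottom up. The tag of each is a sum of tip tags, and one of these occurs in none of the earlier sums. Their tags are therefore independent and uniform.

(2) Since the node is balanced, $\mu(S_0\cup S_1)=\lfloor n/3\rfloor+e$ with $1\le e\le\mu(S_i)\le|F|$. Let $\chi(v)$ be 1 if the main group of $v$ lies in $S_0\cup S_1$, and 0 otherwise. Telescoping along the paths from the root to the tips gives
$$\mu(S_0\cup S_1)=\chi(\text{root})\,n+\sum_{v\ne\text{root}}\big(\chi(v)-\chi(\text{parent}(v))\big)\,2^{\text{height}(v)}.$$
By (A), the sum has at most $|F|$ nonzero terms. Hence, modulo $n$, the number $\lfloor n/3\rfloor$ is obtained from 0 by adding or subtracting at most $2|F|$ powers of two.

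Consider $h$-bit expansions. Adding a power of two replaces a block $01^j$ by $10^j$, or a leading block $1^j$ by $0^j$. Subtracting does the reverse. Either operation increases the number of maximal runs of ones by at most one. The expansion of $\lfloor n/3\rfloor$ is $0101\cdots01$, which has $h/2$ runs. Thus $2|F|\ge h/2$. ∎

**The lower bound.** We can now bound the share of the tight models that one balanced node accounts for.

**Lemma 3.** *Let $D$ be a DNNF circuit that accepts every tight model of $H$ and accepts only members of $\mathrm{Top}_k(H)$. Then*
$$|D|\ \ge\ \min\Big\{\frac{w^2k^2}{8n^3},\ \ \frac{k\,w^{h/8}}{4n^2},\ \ w^{n/6}\Big\}.$$

*Proof.* The boxes of the balanced nodes cover the tight models. It suffices to show that a random tight model lies in any one of these boxes with probability at most the inverse of the minimum.

Fix such a box. All its members cost at most $k-1$, so a tight member has the largest cost available in each $P_i$. The cost of each part is therefore the same for all tight members.

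Say that a part *owns* a tip if it contains all the groups of that tip, and suppose that $j$ of the three parts own tips. Choose one owned tip in each of them. For each of the $k$ possible values of $\sigma$, membership in the box prescribes the total cost of the tip groups in each part. Given all the other numbers $b_u$, this prescribes the numbers of the $j$ chosen tips. By a union bound over $\sigma$, the numbers $b_u$ meet this necessary condition with probability at most
$$k\,2^{-jr}\le k\,(2n/k)^j.$$
The tags are independent of these numbers. There are three cases.

*Some part with $\mu\ge n/6$ owns no tip.* By (B), at least $n/6$ tips have constant tags. The probability is at most $w^{-n/6}$.

*All three parts own tips.* Every part contains a main group. Since the tree is connected, at least two of its edges join vertices whose main groups lie in different parts. By (A), $|F|\ge2$. By Lemma 2(1), the probability is at most $k(2n/k)^3w^{-2}$.

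*Neither case applies.* We have $\mu(S_2)\ge n/3$, and one of $S_0,S_1$ has $\mu>n/6$. These two parts own tips, so the third does not. By (B), Lemma 2(2) applies to the third part, and $|F|\ge h/4$. By Lemma 2(1), the probability is at most $k(2n/k)^2w^{-h/8}$. ∎

*Proof of Theorem 1.* Let $a$ be a constant such that $|H|\le anw^2$, and let $\kappa=\log k/\log s$. Set
$$h_1=2\lceil12(\kappa+2)\rceil,\qquad h_2=2\lfloor(\log s)/8\rfloor,\qquad h=\min(h_1,h_2),$$
and take $n=2^h$ and $w=\lfloor\sqrt{s/(an)}\rfloor$. Then $n\le s^{1/4}$, and $w\ge s^{1/3}\ge\log k$ for large $s$. Since $h\le24\kappa+50$, we also have $n^4=O(k^{96/\log s})$.

If $k<2n$, the claimed bound is $O(s)$, and a conjunction of $\lfloor s/2\rfloor$ distinct variables attains it. Otherwise take $C=H$ and apply Lemma 3. The first term is $\Omega(sk^2/n^4)$, which is $\Omega(sk^{2-96/\log s})$. For the other two terms there are two cases.

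- If $h=h_1$, then $w^{h/8}\ge ks^2$. Using $n\ge2h$, both terms are at least $sk^2$.
- If $h=h_2$, then $h\ge(\log s)/4-2$ and $n\ge s^{1/4}/4$. Using $\log k\le s^{1/5}$, both terms are at least $k\,s^{(\log s)/100}$ for large $s$.

This proves the general bound. When $k\le s^c$, we have $k^{96/\log s}\le2^{96c}$, which gives $\Omega(sk^2)$.

For cardinality costs, attach to each group holding a bit in position $i$ a set of $2^i$ new variables, all equal to that bit. Each such group needs only two shared terms, so the size grows by $O(k)$. The cardinality of a model is now its former cost plus the number of groups. Forgetting the new variables in an output circuit gives a circuit for $\mathrm{Top}_k(H)$, so the same lower bound applies. ∎

We have not optimized the constants. When $k=O(\sqrt s)$, a much smaller construction suffices.

**Example 2.** Take three groups with values in $\mathbb Z_w\times\{0,\dots,k-1\}$, where $w\ge k$. Require the first components to sum to zero, and let the cost be the sum of the second components. There is an input of size $O(w^2)$ for these models. In a DNNF circuit for $\mathrm{Top}_k$, every certificate has an $\wedge$ node with one group in each part. The first components are constant on its box. A member of cost $k-1$ must maximize each second component, so the box has at most one such member. Hence the circuit has at least $w^2k(k+1)/2$ nodes.

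## 4 Transforming into Decision-DNNF

For $k=1$, deleting arcs keeps a circuit in Decision-DNNF. The situation changes at $k=2$.

**Theorem 2.**

1. *For every input $C$ of size $s$ and every $k$, the set $\mathrm{Top}_k(C)$ has a d-DNNF circuit of size $k\cdot s^{O(\log s)}$. This circuit is a Decision-DNNF if $C$ is one.*
2. *For all sufficiently large $s$ and all $2\le k\le2^{s^{1/5}}$, there is a Decision-DNNF input $C$ of size at most $s$ such that every Decision-DNNF circuit for $\mathrm{Top}_k(C)$ has size $k\cdot s^{\Omega(\log s)}$. For $k=2$, cardinality costs suffice.*

Part 1 also explains the minimum in Theorem 1: once a quasi-polynomial factor in $s$ is allowed, the dependence on $k$ becomes linear.

**An algorithm that is linear in $k$.** We first apply the simulation of Beame et al. (2013) and Beame and Liew (2015). Consider stacks of nodes of $C$, each standing for the conjunction of its members. Start with the stack containing only the root, and expand a stack according to its top node.

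- An $\vee$ node gives the disjunction of the two stacks in which it is replaced by one of its children.
- An $\wedge$ node is replaced by both children, with the one having fewer variables on top. Ties favour a decision literal.
- A literal is removed and conjoined with the rest of the stack.

Every member of a stack has at least as many variables as all the members above it together. Stacks thus have height at most $1+\log s$, and there are $s^{O(\log s)}$ of them. Sharing equal stacks gives an equivalent smooth d-DNNF circuit in which each $\wedge$ node has a literal child. Decision nodes remain decision nodes.

For each node $N$ of this circuit and each $t$ among its $k$ least costs, create a node $[N\le t]$ for its models of cost at most $t$. Leaves are kept. For the other nodes we use the usual recursion for decision diagrams (see, e.g., Minato et al. 2022):
$$[N_0\vee N_1\le t]=[N_0\le t]\vee[N_1\le t],\qquad [\ell\wedge N'\le t]=\ell\wedge[N'\le t-\operatorname{cost}(\ell)].$$
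Each bound on the right is rounded down to a cost of the child, and the node is false if there is no such cost. Distinct costs of the child give distinct costs of the parent, so the rounded bound is among the $k$ least costs of the child. Every node thus has at most $k$ copies, and determinism and decision nodes are preserved. The copy of the root with the largest bound proves part 1.

**The lower bound for $k=2$.** Let $G=H(h,n,2n)$, which has size $O(n^3)$, and let $Y$ be its set of variables. We discard the costs of $G$. Add a new variable $y'$ for each $y\in Y$, and let
$$C\equiv G\wedge\bigwedge_{y\in Y}(y\vee y').$$
To obtain a smooth Decision-DNNF circuit of size $O(n^3)$, replace each leaf $y$ by $y\wedge(y'\vee\neg y')$ and each leaf $\neg y$ by $\neg y\wedge y'$, and regroup the conjunctions.

Use cardinality costs. The optimal models have cost $|Y|$ and satisfy $y'=\neg y$ for every $y$. The set $\mathrm{Top}_2(C)$ consists of the models with at most one pair $y=y'=1$. Equivalently, it is the conjunction of $C$ with the constraint that at most $|Y|+1$ variables are true.

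Let $D$ be a smooth Decision-DNNF circuit for $\mathrm{Top}_2(C)$. At each $\vee$ node, delete the arc to a child whose least cost exceeds that of its sibling. The resulting circuit $D^*$ accepts exactly the optimal models.

**Lemma 4.** *Every $\wedge$ node of $D^*$ has a child with exactly one model over its own variables.*

*Proof.* Suppose that both children $N_0,N_1$ of an $\wedge$ node $N$ have several models in $D^*$. For each $i$, some variable takes both values among the models of $N_i$. Changing only the portion of a certificate below $N_i$ preserves every equation $y'=\neg y$. So there is a pair $y_i,y_i'$ that lies entirely among the variables of $N_i$ and takes both of the values $(1,0)$ and $(0,1)$ there.

Choose a model $\omega$ of $D^*$ whose certificate passes through $N$ and has $y_0=y_1=1$. Let $\omega_i$ be obtained from $\omega$ by changing $y_i'$ from 0 to 1. It is a model of $C$ of cost $|Y|+1$, so it satisfies $D$.

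We claim that $\omega_i$ satisfies $N_i$ in $D$. Follow the certificate of $\omega$ from the root down to $N_i$. Every node on this path has models with both values of $y_i'$, since the portion below $N_i$ can be replaced. A child of a decision node fixes the decision variable, so no decision on the way to $N_i$ is made on $y_i'$. Therefore $\omega_i$ makes the same decisions as $\omega$ and satisfies every node on the path.

Now make both changes at once. By decomposability, the new assignment satisfies $N_0$ and $N_1$ in $D$, as well as the literals of the certificate of $\omega$ outside $N$. It is thus a model of $D$ of cost $|Y|+2$, a contradiction. ∎

Forget the primed variables in $D^*$. This gives a DNNF circuit for $G$ in which every $\wedge$ node still has a child with one model. At each balanced node, $P_0$ or $P_1$ is therefore a singleton, and Lemma 2(2) gives $|F|\ge h/4$. By Lemma 2(1), its box contains a random tight model of $G$, drawn as in Section 3, with probability at most $n^{-h/8}$. Consequently
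$$|D|\ge n^{(\log n)/8}.$$
Smoothing costs only a polynomial factor, and we can choose $n=\Theta(s^{1/3})$. This proves part 2 for $k=2$.

**Larger values of $k$.** Add a variable $z$ whose positive literal costs $k$, and $\lceil\log k\rceil$ variables encoding an integer $j$ at cost $j$. When $z$ is true, require $C$ and $j=0$. When $z$ is false, require $j<k-2$ and make all the old variables false. This input has size $O(n^3+\log k)$, which is at most $s$ for a suitable $n=\Theta(s^{1/3})$.

The models with $z$ false supply the $k-2$ least costs. Conditioning an output circuit on $z=1$ and $j=0$ therefore gives a Decision-DNNF circuit for $\mathrm{Top}_2(C)$. So the output has size at least $s^{\varepsilon\log s}$, for an absolute constant $\varepsilon>0$. This proves part 2 when $k\le s^{(\varepsilon/2)\log s}$. For larger $k$, the bound of Theorem 1 is already $k\cdot s^{\Omega(\log s)}$. ∎

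## 5 Transforming with Negation

A *d-D circuit* has decomposable $\wedge$ nodes and deterministic $\vee$ nodes, and may have negation nodes anywhere (see Monet 2020). Its probability under independent variables is computed in one pass. It therefore still supports counting and uniform sampling in polynomial time, the two uses of the transformation that Bourhis et al. mention.

**Theorem 3.** *For every input $C$ of size $s$ and every $k$, the set $\mathrm{Top}_k(C)$ has a d-D circuit of size $O(sk^{1.8})$. This circuit can be built in expected time polynomial in $s$, $k$ and the bit length of the costs. If the $k$ least costs are consecutive integers, size $O(sk^{\log3})$ suffices.*

The last statement applies to the circuits $H$ of Section 3.

**Combining costs with few products.** Put $\gamma=\log3<1.585$. We use negation in only one way. If $g$ implies $f$, then $\neg(\neg f\vee g)$ computes the difference $f\setminus g$, and its disjunction is deterministic.

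Let $A,B\subset\mathbb N$ be finite. Let $(f_a)_{a\in A}$ and $(g_b)_{b\in B}$ be two families of nodes, each consisting of pairwise inconsistent functions. Suppose that the two families mention disjoint sets of variables. Their *convolution* is the family
$$(f*g)_t=\bigvee_{a+b=t}f_a\wedge g_b .$$
The products $f_a\wedge g_b$ are pairwise inconsistent. Hence a disjunction of disjoint sets of products is deterministic. The next lemma observes that the multiplication scheme of Karatsuba and Ofman (1962) needs only such disjunctions and differences.

**Lemma 5.** *If $A=B=\{0,\dots,m-1\}$, the convolution can be computed with $O(m^\gamma)$ additional d-D nodes.*

*Proof.* Pad with false so that $m$ is a power of two. The case $m=1$ takes one $\wedge$ node. Otherwise, split each family into its lower and upper halves $f',f''$ and $g',g''$, all indexed from 0. Compute recursively
$$L=f'*g',\qquad U=f''*g'',\qquad M=(f'\vee f'')*(g'\vee g''),$$
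where the disjunctions are taken index by index. The third call is valid because each merged family is still pairwise inconsistent.

The functions $L_t$ and $U_t$ are inconsistent, and both imply $M_t$. So we can compute $Q_t=M_t\setminus(L_t\vee U_t)$, which collects the products having one factor in a lower half and the other in an upper half. Then
$$(f*g)_t=L_t\vee Q_{t-m/2}\vee U_{t-m},$$
where entries out of range are false, and these disjunctions are deterministic. The number of nodes satisfies $T(m)=3T(m/2)+O(m)$. ∎

Arbitrary costs are handled by hashing, as is usual for sparse convolutions (Cole and Hariharan 2002).

**Lemma 6.** *If $|A+B|\le k$, the convolution can be computed with $O(k^\gamma\log 2k)$ additional d-D nodes.*

*Proof.* We may assume that $A$ and $B$ are nonempty, so that each has at most $k$ elements. Let $m=12k$, and let $P$ be the least power of two exceeding $m\cdot\max(A+B)$. Draw $\theta$ uniformly among the multiples of $1/P$ in $[0,1)$. Write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to the nearest integer. Call $t\in A+B$ *isolated* if $\|\theta(t-t')\|\ge2/m$ for every other $t'\in A+B$.

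View $\theta$ as a uniform real $\theta'\in[0,1)$ rounded down. Rounding changes $\theta'(t-t')$ by less than $1/m$, and $\theta'(t-t')$ is uniform modulo 1. A given $t'$ therefore violates the condition with probability at most $6/m$. So $t$ is isolated with probability at least $1/2$.

Put $\varphi(x)=\lfloor m\{\theta x\}\rfloor$. Merge the $f_a$ having the same $\varphi(a)$, do the same for the $g_b$, and apply Lemma 5. Output $j$ collects the products with $\varphi(a)+\varphi(b)=j$. If the pairs $(a,b)$ and $(a',b')$ go to the same output, then $\|\theta(a+b-a'-b')\|<2/m$. Thus, for isolated $t$, an output containing a pair of sum $t$ contains only pairs of sum $t$. The disjunction of these outputs is $(f*g)_t$. Different isolated sums use different outputs, so all these disjunctions take $O(m)$ nodes.

With $\lceil\log k\rceil+1$ independent draws, the probability that every sum is isolated at least once is at least $1/2$. We repeat the whole series of draws until this happens. ∎

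**An algorithm for the transformation.** Compute the $k$ least costs of every node with the algorithm of Bourhis et al. As in their construction, we build a node $(N,t)$ for each such cost $t$ of $N$, accepting the models of $N$ of cost $t$. Leaves are kept. For an $\vee$ node, $(N,t)$ is the disjunction of those of $(N_0,t)$ and $(N_1,t)$ that exist. The output is the disjunction of the nodes built for the root.

Only the $\wedge$ nodes are treated differently. Let $A$ and $B$ be the cost lists of the children of such a node $N$, and let $\Delta$ be the largest cost in the list of $N$. We need the convolution of the children's families at the sums $t\le\Delta$. Following the covering idea of Bringmann and Nakos (2020), we put most of the pairs with $a+b\le\Delta$ into a few rectangles.

Cut the sorted list $A$ into blocks of $q=\lceil k^{\gamma/2}\rceil$ elements, the last possibly shorter. For a block $A'$ with least element $a^-$ and largest element $a^+$, do the following.

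1. Apply Lemma 6 to $A'$ and $B'=\{b\in B: b\le\Delta-a^+\}$.
2. Create one $\wedge$ node for each remaining pair $(a,b)\in A'\times B$ with $a+b\le\Delta$.

Finally, let $(N,t)$ be the disjunction of all the nodes obtained for the sum $t$.

**Correctness and size.** A model of $N$ of cost at most $\Delta$ restricts to models of the children with costs in $A$ and $B$. Otherwise, replacing one restriction by cheaper ones would give $k$ distinct smaller costs at $N$. Each pair with $a+b\le\Delta$ is treated exactly once, so $(N,t)$ is correct and its disjunctions are deterministic. Lemma 6 applies in step 1 because all members of $A'+B'$ are costs of $N$ not exceeding $\Delta$.

In step 2, $b$ lies in the interval $(\Delta-a^+,\Delta-a^-]$. These intervals are disjoint for different blocks, so step 2 treats at most $qk$ pairs in total. The number of nodes created for $N$ is therefore
$$O\big(\lceil k/q\rceil\,k^\gamma\log 2k+qk\big)=O\big(k^{1+\gamma/2}\log 2k\big)=O(k^{1.8}).$$
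All the steps take expected polynomial time.

If the $k$ least costs of $C$ are consecutive, keep instead at each node the $k$ consecutive integers starting from its least cost, using false for those that do not occur. The nodes kept for the children suffice to build those of the parent. After shifting the indices, each $\wedge$ node takes one application of Lemma 5. This proves Theorem 3. ∎

**Example 3.** In Example 1, each clause has models of cost 1 and of cost 2, so the direct convolution uses four products. Lemma 5 uses three: one for cost 2, one for cost 4 and one for all the models. The models of cost 3 are obtained as a difference.

## 6 Discussion

The lower bounds are not specific to $(\mathbb N,+,<)$. They hold in every strictly monotone, totally ordered commutative semigroup with at least two elements. Such a semigroup is cancellative. If $e$ and $f$ are idempotent, then $e\otimes(e\otimes f)=f\otimes(e\otimes f)$, so $e=f$. Hence some element $g$ is not idempotent, and its powers are strictly monotone. Give a literal $\ell$ the value $g^{1+\operatorname{cost}(\ell)}$ if the powers decrease, and $g^{1+M-\operatorname{cost}(\ell)}$ if they increase. This preserves the ranking of the models. In particular, the lower bounds hold for products of probabilities.

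Lemma 3 also applies to arithmetic circuits. Strassen's construction computes the degree-$d$ component of a circuit of size $s$ in size $O(sd^2)$, and it preserves monotonicity (the absence of subtraction and of negative constants).

**Corollary 1.** *Fix $c$. For all sufficiently large $s$ and $d$ with $d\le s^c$, some monotone arithmetic circuit of size $O(s)$ computes a polynomial whose degree-$d$ component requires monotone circuits of size $\Omega(sd^2)$.*

*Proof.* Take $k=\lceil d/2\rceil$ and the circuit $H$ chosen in the proof of Theorem 1. Here $n$ is bounded in terms of $c$, so $k\ge 2n$ and $H$ has $g=O(\log k)$ groups. Replace $\vee$ by $+$, $\wedge$ by $\times$, each negative literal by 1, and each positive literal $x$ by $xz^{\operatorname{cost}(x)}$, where $z$ is a new variable. Multiply the result by $z^{d-g-k+1}$. With repeated squaring, this takes size $O(s)$. The monomials of degree $d$ correspond to the tight models.

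Take a monotone circuit for this component and set $z=1$. Nothing cancels, so the factors of each product node that contributes to the output involve disjoint groups. Replace sums by disjunctions, products by conjunctions and positive constants by true. Replace each variable by the term that makes it the only true variable of its group. These terms take $O(s)$ nodes in total. The result is a DNNF circuit for the tight models, to which Lemma 3 gives size $\Omega(sd^2)$. ∎

These are worst-case bounds on specially built inputs. We have not measured the growth on compiled benchmarks, nor the value of $k$ at which the construction of Section 5 begins to save space.

## 7 Conclusion

We have studied the size of the top-$k$ transformation for smooth inputs with additive values. For $k$ polynomial in the input size $s$, the bound $O(sk^2)$ of Bourhis et al. is optimal for d-DNNF and DNNF outputs. In the same range, staying within Decision-DNNF costs $s^{\Theta(\log s)}$ from $k=2$ on. Allowing negation lowers the bound to $O(sk^{1.8})$ for every $k$.

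The best exponent of $k$ for d-D outputs remains open. In particular, we do not know whether disjoint unions and differences can compute the convolution of Lemma 5 with $m^{1+o(1)}$ nodes.
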